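# Tight iteration bounds for a primal-dual interior point method for nonlinear semidefinite programming with definable data

Claude

*Autonomous unpublished manuscript*

**Abstract.**
Yamakawa and Yamashita proposed a line search Newton method for the shifted perturbed KKT conditions of nonlinear semidefinite programming, and proved that its accumulation points satisfy these conditions. We determine the worst-case order of its number of steps when the data are twice continuously differentiable and definable in an o-minimal structure, for example polynomial or analytic. We assume that the primal iterates are bounded, that the reduced Newton matrices are uniformly positive definite, and that the Hessian approximations grow at most linearly with the multipliers. Under a Mangasarian–Fromovitz condition and with geometrically decreasing barrier parameters, the unmodified method finds an $\epsilon$-KKT point in $O(1/\epsilon)$ Newton steps. Without a constraint qualification, $O(1/\mu)$ steps suffice for a scaled stopping test at barrier parameter $\mu$, provided that the regularization is proportional to the multipliers and the initial merit value is bounded. Neither order can be improved for this method. Convexity, strict complementarity and second-order conditions are not assumed. The constants are uniform over definable families of uniformly bounded data, but are not explicit in the dimension.

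**Key Words.**
Nonlinear semidefinite programming, primal-dual interior point method, shifted perturbed KKT conditions, iteration complexity, o-minimal structure

## 1 Introduction

We study the nonlinear semidefinite programming (SDP) problem

$$\begin{array}{ll}\underset{x\in\mathbf R^n}{\text{minimize}}& f(x),\\ \text{subject to}& g(x)=0,\quad X(x)\succeq0,\end{array}\tag{1.1}$$

with data $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $X:\mathbf R^n\to\mathbf S^d$ of class $C^2$. Here $\mathbf S^d$ is the space of real symmetric matrices of order $d$. Such problems arise in control, structural design and statistics, often with nonconvex polynomial data.

Yamashita, Yabe and Harada [21] gave a line search primal-dual interior point method for (1.1). Kato, Yabe and Yamashita [13] and Yamakawa and Yamashita [19] obtained differentiable merit functions by using the shifted conditions of Forsgren and Gill [8]. The main result of [19], its Theorem 7, concerns a fixed barrier parameter $\mu$. It assumes that the primal iterates, the Hessian approximations, the scaling matrices and their inverses are bounded, and that the reduced Newton matrices are uniformly positive definite. It concludes that accumulation points exist and are shifted perturbed KKT points. None of these results bounds the number of iterations. Local rates for related methods are known under regularity conditions at the solution [17, 20].

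Iteration bounds exist for other interior point methods. Arahata, Okuno and Takeda [2] treat nonlinear SDP without equality constraints, using scaled gradient and negative curvature steps. For scalar inequalities, Hinder and Ye [10] find an approximate Fritz John point with $O(\mu^{-7/4})$ trust-region subproblems. Pei et al. [18] report a bound of order $\epsilon^{-3/2}$, up to logarithms, under a uniform rank condition. For convex problems and a fixed barrier parameter, Hamad and Hinder [9] obtain $O(\mu^{-5/3})$ with a line search.

In unconstrained optimization, definability yields better exponents. For instance, Josz [12] obtains the rate $o(1/k)$ for the smallest gradient norm in the gradient method. Applied to a barrier function, such arguments give constants whose dependence on $\mu$ is not controlled, because the derivatives of that function are unbounded.

The purpose of this paper is to prove a bound with exponent one, uniformly in $\mu$, for the method of [19]. The assumptions are listed in Section 4, and the results are as follows.

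(i) For fixed $\mu\le1$, boundedness of the scaling matrices is unnecessary. Boundedness of $\{x_j\}$ can be replaced by the existence of one accumulation point. For definable data the whole primal-dual sequence then converges (Theorem 1).

(ii) Suppose that the data are definable, the primal iterates and the initial merit value are bounded, and the regularization is proportional to the multipliers. Then a scaled stopping test is met within $O(1/\mu)$ steps. No constraint qualification is needed (Theorem 2).

(iii) Suppose that the data are definable, the primal iterates are bounded, and a Mangasarian–Fromovitz condition holds. Then the matrix assumption of [19], taken uniformly in $\mu$, suffices, and the original stopping test can be used. With geometrically decreasing $\mu$, the complete method needs $O(1/\epsilon)$ Newton steps (Theorem 3).

(iv) The orders in (ii) and (iii) are attained for every admissible choice of Hessian approximations (Theorem 4).

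The exponent is smaller than those quoted above for nonconvex constraints, and we allow matrix inequalities, nonlinear equalities and inexact Hessians. In exchange we assume definability, which those works do not, and our constants depend on the dimension. In particular, there is no conflict with the dimension-free lower bounds of [4].

Several ideas come from earlier work. The simultaneous diagonalization in Lemma 1 is standard for commuting scalings [16]. A decrease of order $\mu$ per damped step is classical in linear programming [11]. Adapting the regularization to the multipliers follows [10]. Our counting argument belongs to the tradition of Yomdin's quantitative Sard theorem [22] and of the talweg method of Kurdyka and D'Acunto [5, 14]. The new point is that the Newton metric is dominated, uniformly in $\mu$, by the differential of a bounded definable map, weighted by the size of the multipliers. This map contains $X(x)^{1/2}$, which is also the variable in squared slack reformulations [15].

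Section 2 collects preliminaries and Section 3 describes the method. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 concludes.

We write $\langle U,V\rangle=\operatorname{tr}(U^\top V)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The Jacobian of $g$ is $J(x)$, the derivative of $X$ is $\mathcal A(x):\mathbf R^n\to\mathbf S^d$, and $\mathcal A^*(x)$ is its adjoint. We often omit the argument $x$. Finally, $(P\odot Q)U=\frac12(PUQ^\top+QUP^\top)$.

## 2 Preliminaries

### 2.1 Definable sets and functions

We fix an o-minimal structure on the real field in which the exponential function is definable, for example $\mathbf R_{\rm an,exp}$ [7]. In that structure, semialgebraic functions are definable, as are the restrictions to balls of functions analytic on $\mathbf R^n$. Definability is preserved by composition, differentiation and first-order formulas.

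A *definable family* of sets or maps is one that is definable jointly with a finite-dimensional parameter. The polynomial maps of a given degree form such a family. We use the following facts; see [6, 7] for (a) and (b), and [3, 14] for (c).

**Proposition 1**

(a) *Let $\Sigma_p\subset\mathbf R\times\mathbf R^l$ be a definable family, and let $V_p$ be the projection of $\Sigma_p$ on $\mathbf R$. There is a definable family of maps $V_p\to\mathbf R^l$ whose graphs lie in $\Sigma_p$.*

(b) *For a definable family of maps $\Psi_p:V_p\to\mathbf R^l$ with $V_p\subset\mathbf R$, there is an integer $N$ with the following property. Every $V_p$ is a disjoint union of at most $N$ points and open intervals, and on each of these intervals all coordinates of $\Psi_p$ are $C^1$ and monotone.*

(c) *Let $F$ be definable and $C^1$ near $w^*$. There is a continuous, concave, increasing function $\psi$ on some $[0,a)$, of class $C^1$ on $(0,a)$ and with $\psi(0)=0$, such that*

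$$\psi'(F(w)-F(w^*))\,\|\nabla F(w)\|\ge1$$

*for all $w$ near $w^*$ with $F(w)>F(w^*)$.* □

### 2.2 The shifted perturbed KKT conditions

For $w=(x,y,Z)\in\mathbf R^n\times\mathbf R^m\times\mathbf S^d$, let $L(w)=f(x)-g(x)^\top y-\langle X(x),Z\rangle$. Define

$$r(w)=\|\nabla_xL(w)\|,\qquad \kappa(w)=1+\|y\|+\|Z\|_F,$$

$$\rho(w;\mu)=\left(r(w)^2+\|g+\mu y\|^2+\|XZ-\mu I\|_F^2\right)^{1/2},$$

and $\mathcal W=\{w\mid X(x)\succ0,\ Z\succ0\}$. A point $w\in\mathcal W$ is a *shifted perturbed KKT point* if $\rho(w;\mu)=0$, and an *$\epsilon$-KKT point* if $\rho(w;0)\le\epsilon$.

We say that the Mangasarian–Fromovitz constraint qualification (MFCQ) holds at $x$ if $J(x)$ has rank $m$ and some $h$ satisfies $J(x)h=0$ and $X(x)+\mathcal A(x)h\succ0$. It has the following quantitative form.

**Proposition 2** *Let the MFCQ hold on a compact set $K\subset\{x\mid X(x)\succeq0\}$. Then there is $b>0$ such that every $x$ near $K$ with $X(x)\succeq0$ satisfies*

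$$\|y\|+\|Z\|_F\le b\left(\|J(x)^\top y+\mathcal A^*(x)Z\|+\langle X(x),Z\rangle\right)\quad\text{for all } y \text{ and all } Z\succeq0.\tag{2.1}$$

**Proof.** Suppose that the right-hand side vanishes at some $x\in K$. With $h$ as in the MFCQ, we get $\langle X+\mathcal Ah,Z\rangle=-y^\top Jh=0$. Hence $Z=0$, and then $y=0$. The claim follows by homogeneity, continuity and compactness. □

## 3 The primal-dual interior point method

In this section we recall the method of [19] and put its Newton direction in a form suited to estimates. Throughout, $0<\mu\le1$. For a constant $\nu>0$, the merit function is

$$F_\mu(w)=\varphi(x)+\nu\left(\frac{\|g+\mu y\|^2}{2\mu}+\langle X,Z\rangle-\mu\log\det(XZ)\right),$$

where

$$\varphi(x)=f(x)+\frac{\|g(x)\|^2}{2\mu}-\mu\log\det X(x).$$

We write $F$ when $\mu$ is fixed.

At $w\in\mathcal W$, choose a symmetric matrix $G$, which plays the role of $\nabla^2_{xx}L(w)$. Choose also a nonsingular matrix $T$ such that $\widetilde X=TXT^\top$ and $\widetilde Z=T^{-\top}ZT^{-1}$ commute. Put

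$$\mathcal E=(T^\top\odot T^\top)(\widetilde X\odot I)^{-1}(\widetilde Z\odot I)(T\odot T),\qquad H=\mathcal A^*\mathcal E\mathcal A,\qquad M=G+H+\frac1\mu J^\top J.$$

When $M\succ0$, the Newton direction $\Delta w$ is given by

$$\Delta x=-M^{-1}\nabla\varphi(x),\qquad \Delta y=-\frac{g+\mu y+J\Delta x}{\mu},\qquad \Delta Z=\mu X^{-1}-Z-\mathcal E\Delta X,$$

where $\Delta X=\mathcal A\Delta x$. Substitution shows that, for every $\alpha$,

$$\nabla_xL(x,y+\alpha\Delta y,Z+\alpha\Delta Z)=(1-\alpha)\nabla_xL(w)-\alpha G\Delta x.\tag{3.1}$$

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $XZ/\mu$, and let $\Lambda=\operatorname{diag}(\lambda_i)$. We denote the entrywise product of matrices by $*$.

**Lemma 1** *There are a nonsingular matrix $R$ and a symmetric matrix $E$, with $E_{ij}$ between $\lambda_i$ and $\lambda_j$, such that*

$$RXR^\top=I,\qquad Z=\mu R^\top\Lambda R,\qquad \mathcal EU=\mu R^\top\big(E*(RUR^\top)\big)R\quad(U\in\mathbf S^d).$$

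*Moreover, $\langle\nabla F(w),\Delta w\rangle=-\delta^2$, where $\delta\ge0$ is defined by*

$$\delta^2=\Delta x^\top M\Delta x+\frac\nu\mu\|g+\mu y\|^2+\nu\mu\sum_{i=1}^d\frac{(1-\lambda_i)^2}{\lambda_i}.\tag{3.2}$$

**Proof.** Take an orthogonal $Q$ with $Q^\top\widetilde XQ=\operatorname{diag}(\xi_i)$ and $Q^\top\widetilde ZQ=\operatorname{diag}(\zeta_i)$, ordered so that $\xi_i\zeta_i=\mu\lambda_i$. In this basis, $(\widetilde X\odot I)^{-1}(\widetilde Z\odot I)$ multiplies the $(i,j)$ entry by $(\zeta_i+\zeta_j)/(\xi_i+\xi_j)$. The three identities therefore hold with

$$R=\operatorname{diag}(\xi_i^{-1/2})Q^\top T,\qquad E_{ij}=\frac{\xi_i\xi_j(\zeta_i+\zeta_j)}{\mu(\xi_i+\xi_j)}=\frac{\xi_j\lambda_i+\xi_i\lambda_j}{\xi_i+\xi_j}.$$

With $D=R\Delta XR^\top$, we obtain

$$\Delta Z=\mu R^\top(I-\Lambda-E*D)R,\qquad \Delta x^\top H\Delta x=\mu\sum_{i,j}E_{ij}D_{ij}^2.\tag{3.3}$$

Thus the derivative of $\langle X,Z\rangle-\mu\log\det(XZ)$ along $\Delta w$ equals

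$$\mu\sum_i\Big(D_{ii}(\lambda_i-1)+(1-\lambda_i-\lambda_iD_{ii})(1-\lambda_i^{-1})\Big)=-\mu\sum_i\frac{(1-\lambda_i)^2}{\lambda_i}.$$

The derivatives of $\varphi$ and of $\|g+\mu y\|^2/(2\mu)$ are $-\Delta x^\top M\Delta x$ and $-\|g+\mu y\|^2/\mu$. This gives (3.2), which is the formula of [19, Theorem 6]. □

The method has parameters $\sigma>0$ and $\beta,\varepsilon_0,\tau,\theta\in(0,1)$. We use geometric barrier parameters, as in the experiments of [19].

**Algorithm 1**

*Step 0.* Choose $v_0\in\mathcal W$, $\mu_0\in(0,1]$ and $\epsilon>0$. Put $k=0$.

*Step 1.* Run Algorithm 2 with $\mu=\mu_k=\theta^k\mu_0$ from $w_0=v_k$, and call its output $v_{k+1}$.

*Step 2.* Stop if $\rho(v_{k+1};0)\le\epsilon$. Otherwise increase $k$ by one and return to Step 1.

**Algorithm 2**

*Step 0.* Put $j=0$.

*Step 1.* If $\rho(w_j;\mu)\le\sigma\mu$, output $w_j$.

*Step 2.* Choose $G_j$ and $T_j$, and compute $\Delta w_j$. Let $\bar\alpha_j$ be the largest $\alpha\le1$ such that $X_j+\alpha\Delta X_j\succeq(1-\tau)X_j$ and $Z_j+\alpha\Delta Z_j\succeq(1-\tau)Z_j$.

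*Step 3.* Let $\alpha_j$ be the first $\alpha$ among $\bar\alpha_j,\beta\bar\alpha_j,\beta^2\bar\alpha_j,\dots$ such that $X(x_j+\alpha\Delta x_j)\succ0$ and

$$F(w_j+\alpha\Delta w_j)\le F(w_j)-\varepsilon_0\alpha\delta_j^2.$$

*Step 4.* Put $w_{j+1}=w_j+\alpha_j\Delta w_j$, increase $j$ by one, and return to Step 1.

One pass through Steps 2–4 is a *Newton step*. We write $\kappa_j=\kappa(w_j)$, $r_j=r(w_j)$ and $\gamma_j=F(w_j)-F(w_{j+1})$.

## 4 The number of Newton steps

Fix a closed ball $S\subset\mathbf R^n$, and let $S'$ be the concentric open ball whose radius is larger by one. Fix also a number $b\ge1$ and a definable family $\mathcal F$ of triples of maps on $S'$.

**Assumptions**

(H1) The data $f,g,X$ and their first two derivatives are bounded by $b$ on $S'$.

(H2) The restriction of $(f,g,X)$ to $S'$ belongs to $\mathcal F$.

(H3) All primal iterates lie in $S$.

(H4) At every Newton step, $M_j\succeq b^{-1}I$ and $\|G_j\|\le b\kappa_j$.

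(H4⁺) At every Newton step, $M_j\succeq b^{-1}\kappa_jI$ and $\|G_j\|\le b\kappa_j$.

(H5) Inequality (2.1) holds at all primal iterates.

**Remark 1** Assumption (H3) corresponds to (A2) of [19], and (H4) follows from (A3) of [19]. We have no counterpart of their assumption (A4) on the scaling matrices. Assumption (H4⁺) can always be enforced, for example by $G_j=\kappa_jI$. After enlarging $b$, it also holds for the exact Hessian plus a large enough fixed multiple of $\kappa_jI$. If $\{x\mid X(x)\succeq0\}$ is compact and the MFCQ holds on it, then (H3) and (H5) hold for suitable $S$ and $b$.

Below, $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $S$, $b$, $\mathcal F$, the dimensions, and $\nu,\sigma,\beta,\varepsilon_0,\tau,\theta$. They do not depend on $\mu$, on the member of $\mathcal F$, or on the choices of $G_j$ and $T_j$.

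Since $p-\mu\log p\ge p/2$ for $p>0$, Assumption (H1) gives

$$F(w)\ge-C+\frac{\|g\|^2}{2\mu}+\frac\nu2\langle X,Z\rangle\qquad(w\in\mathcal W,\ x\in S).\tag{4.1}$$

### 4.1 Estimates for one Newton step

When discussing a single step we drop the index $j$ and mark the new point by $+$. Put

$$\eta=\delta/\sqrt\mu,\qquad\omega=1+\eta.$$

We first bound the step size from below. No closeness to a central path is required.

**Lemma 2** *Suppose that (H1) holds, that $x\in S$, and that (H4⁺) holds at $w$. Then:*

(a) *We have $\lambda_i^{\pm1}\le C\omega^2$, $\|X^{-1}\|\le C\kappa\omega^2/\mu$, and*

$$\kappa\|\Delta x\|^2\le C\delta^2,\qquad\|\Delta y\|\le C\eta,\qquad\|\Delta Z\|_F\le C\kappa\eta\omega.$$

(b) *We have $\alpha\ge c/\omega^2$ and $\gamma\ge\varepsilon_0\alpha\delta^2\ge c\min\{\delta^2,\mu\}$.*

**Proof.** (a) By (H4⁺), $H+J^\top J/\mu=M-G\preceq(1+b^2)M$. Hence (3.2) and (3.3) give

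$$\kappa\|\Delta x\|^2+\frac{\|J\Delta x\|^2+\|g+\mu y\|^2}{\mu}+\mu\sum_{i,j}E_{ij}D_{ij}^2\le C\delta^2.\tag{4.2}$$

This bounds $\Delta x$ and $\Delta y$. By (3.2) we also have $\lambda_i+\lambda_i^{-1}\le2+\eta^2/\nu$. The bound on $X^{-1}=R^\top R$ then follows from $Z\succeq\mu(\min_i\lambda_i)X^{-1}$.

Put $\widehat D=\Lambda^{-1/2}(I-\Lambda-E*D)\Lambda^{-1/2}$. The matrices $D$ and $\widehat D$ are orthogonally similar to $X^{-1/2}\Delta XX^{-1/2}$ and $Z^{-1/2}\Delta ZZ^{-1/2}$, respectively. We have

$$E_{ij}\ge \frac c{\omega^2},\qquad \frac{E_{ij}^2}{\lambda_i\lambda_j}\le\frac{E_{ij}}{\min\{\lambda_i,\lambda_j\}}\le C\omega^2E_{ij},\qquad\|\Lambda^{-1}-I\|_F\le C\eta\omega.$$

Together with (4.2), these inequalities yield

$$\|D\|_F+\|\widehat D\|_F\le C\eta\omega.\tag{4.3}$$

Finally, $\|\Delta Z\|_F\le\|Z\|\|\widehat D\|_F$.

(b) By (4.3), $\bar\alpha\ge c/\omega^2$. Let $0\le t\le c_0/\omega^2$, where $c_0$ is a small constant. Then $x+t\Delta x\in S'$. Write $X_t=X(x+t\Delta x)$ and $Z_t=Z+t\Delta Z$, and denote derivatives in $t$ by dots. We show that

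$$\frac{d^2}{dt^2}F(w+t\Delta w)\le C\delta^2\omega^2.\tag{4.4}$$

The contribution of $f$ is at most $C\|\Delta x\|^2\le C\delta^2$. There remain three kinds of terms.

*The logarithmic terms.* We have $\|\ddot X_t\|_F\le C\|\Delta x\|^2\le C\mu\eta^2/\kappa$. By (a), $\|R\ddot X_tR^\top\|_F\le C\eta^2\omega^2$. Integrating and using (4.3), we get for small $c_0$

$$\|R\dot X_tR^\top\|_F\le C\eta\omega,\qquad RX_tR^\top\succeq\tfrac12I,\qquad\tfrac12Z\preceq Z_t\preceq\tfrac32Z.$$

In particular $w+t\Delta w\in\mathcal W$. For a positive definite curve $Y_t$, the second derivative of $-\log\det Y_t$ is $\operatorname{tr}((Y_t^{-1}\dot Y_t)^2)-\operatorname{tr}(Y_t^{-1}\ddot Y_t)$. Apply this to $RX_tR^\top$ and to $I+t\widehat D$. The logarithmic terms then contribute at most $C\mu\eta^2\omega^2=C\delta^2\omega^2$.

*The term $\langle X_t,Z_t\rangle$.* Its second derivative is

$$\langle\ddot X_t,Z_t\rangle+2\langle\dot X_t-\Delta X,\Delta Z\rangle+2\langle\Delta X,\Delta Z\rangle.$$

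Since $\|Z_t\|_F+t\|\Delta Z\|_F\le C\kappa$, the first two terms are at most $C\kappa\|\Delta x\|^2\le C\delta^2$. For the last term, (3.3) and the Cauchy–Schwarz inequality give

$$\langle\Delta X,\Delta Z\rangle\le\mu\sum_iD_{ii}(1-\lambda_i)\le\mu\Big(\sum_i\lambda_iD_{ii}^2\Big)^{1/2}\Big(\sum_i\frac{(1-\lambda_i)^2}{\lambda_i}\Big)^{1/2}\le C\delta^2.$$

*The penalty terms.* Let $p_t$ be either $g(x+t\Delta x)$ or $g(x+t\Delta x)+\mu(y+t\Delta y)$. By (4.2),

$$\|p_0\|\le C\mu\kappa\omega,\qquad\|\dot p_0\|\le C\mu\eta,\qquad\|\ddot p_t\|\le C\mu\eta^2/\kappa.$$

Hence $\|\dot p_t\|\le C\mu\eta$ and $\|p_t\|\le C\mu\kappa\omega$. The second derivative of $\|p_t\|^2/(2\mu)$ is therefore at most $C\mu\eta^2\omega$.

This proves (4.4). Since the derivative at $t=0$ is $-\delta^2$, every $t\le c/\omega^2$ passes the tests of Step 3. Consequently $\alpha\ge\min\{\bar\alpha,\beta c/\omega^2\}$. The last assertion follows from $\delta^2/\omega^2\ge\frac14\min\{\delta^2,\mu\}$. □

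Next we estimate the change in the scaled dual residual $q=r/\kappa$.

**Lemma 3** *Suppose that (H1), (H3) and (H4) hold. Then*

$$r_+\le(1-\alpha)r+C\alpha\|\Delta x\|(\kappa+\kappa_+).\tag{4.5}$$

*If (H4⁺) holds, then also*

$$\alpha\|\Delta x\|\le C\sqrt{\gamma/\kappa},\qquad\kappa/\kappa_+\le\exp(C+\gamma/\mu),\tag{4.6}$$

*and there is a constant $\chi_0\in(0,1]$ such that $\eta\le\chi_0$ implies*

$$\frac{\kappa}{\kappa_+}\le\frac32,\qquad q_+\le\Big(1-\frac\alpha2\Big)q+C\alpha\frac{\delta}{\sqrt\kappa},\qquad\frac{\rho(w;\mu)}{\kappa}\le q+C\frac\delta{\sqrt\kappa}.\tag{4.7}$$

**Proof.** The map $\nabla_xL(\cdot,y_+,Z_+)$ is Lipschitz on $S$ with constant $C\kappa_+$. Thus (4.5) follows from (3.1).

The first part of (4.6) follows from Lemma 2 and $\alpha\le1$. Since $Z_+\succeq(1-\tau)Z$ and $\|\Delta y\|\le C\eta$, we have $\kappa\le C(1+\alpha\eta)\kappa_+$. The second part then follows from $(\alpha\eta)^2\le\gamma/(\varepsilon_0\mu)$.

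If $\eta\le1$, Lemma 2 (a) gives $\kappa_+\ge(1-C\alpha\eta)\kappa$. For small $\chi_0$ we thus have $\kappa/\kappa_+\le1+\alpha/2$. Dividing (4.5) by $\kappa_+$ gives the bound on $q_+$. Finally, $\|g+\mu y\|\le C\delta$ and

$$\|XZ-\mu I\|_F\le\|X^{1/2}\|\,\|X^{-1/2}\|\,\mu\|\Lambda-I\|_F\le C\sqrt{\kappa/\mu}\;\mu\eta=C\sqrt\kappa\,\delta.$$

These give the bound on $\rho$. □

Lemma 2 already sharpens the qualitative statement of [19, Theorem 7]. The last part of the proof below is the standard argument of [1, 3].

**Theorem 1** *Fix $\mu\in(0,1]$ and run Algorithm 2 without its stopping test. Suppose that (H4) holds and that $\|x_j\|$ does not tend to infinity. Then $\{w_j\}$ has an accumulation point, and every accumulation point is a shifted perturbed KKT point. If the data are definable on every ball, then $\sum_j\|w_{j+1}-w_j\|<\infty$, so that $\{w_j\}$ converges.*

**Proof.** Let $S$ be a closed ball whose interior contains an accumulation point of $\{x_j\}$, and let

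$$K=\{w\in\mathcal W\mid x\in S,\ F(w)\le F(w_0)\}.$$

On $K$, the three terms $\varphi$, $\|g+\mu y\|^2$ and $\langle X,Z\rangle-\mu\log\det(XZ)$ are bounded below, and hence also above. So $\det X$ is bounded away from zero, $y$ is bounded, and the $\lambda_i$ stay in a compact subset of $(0,\infty)$. Thus $K$ is a compact subset of $\mathcal W$, as in [19, Lemma 2].

It follows that $\{w_j\}$ has an accumulation point $w^*\in K$, and $F(w_j)$ decreases to $F(w^*)$. Every accumulation point is covered by some choice of $S$ with $x^*$ in its interior.

In this proof, constants may depend on $\mu$ and $K$. For $w_j\in K$, the quantities $\kappa_j$, $M_j$ and $\delta_j$ are bounded, and Lemma 2 applies with a larger $b$. On $K$, both $\rho$ and $\|\nabla F\|$ are bounded by a multiple of $\|\nabla\varphi\|+\|g+\mu y\|+\|\Lambda-I\|_F$. Hence, for $w_j\in K$,

$$\gamma_j\ge c\delta_j^2,\qquad\|\Delta w_j\|+\rho(w_j;\mu)+\|\nabla F(w_j)\|\le C\delta_j.$$

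Since $\gamma_j\to0$, we get $\rho(w^*;\mu)=0$.

Now let the data be definable, and put $e_j=F(w_j)-F(w^*)$. If some $e_j=0$, the sequence is constant from then on. Otherwise, for $w_j$ near $w^*$, Proposition 1 (c) gives

$$\psi(e_j)-\psi(e_{j+1})\ge\frac{\gamma_j}{\|\nabla F(w_j)\|}\ge c\|w_{j+1}-w_j\|.$$

Start from an index at which $\|w_j-w^*\|$ and $\psi(e_j)$ are sufficiently small. Summing this inequality shows inductively that all later iterates stay near $w^*$ and that their path has finite length. □

### 4.2 Counting nearly stationary iterates

Lemma 2 alone permits about $t^{-2}$ iterations with $\delta/\sqrt\kappa$ of size $t$. We now reduce this number to $O(t^{-1})$. For $X(x)\succ0$, define

$$\Theta(x)=\left(x,\ \vartheta(g_1(x)),\dots,\vartheta(g_m(x)),\ X(x)^{1/2}\right),\qquad\vartheta(a)=\frac a{(\mu^2+a^2)^{1/4}}.$$

The map $\Theta$ is $C^1$. Since $|\vartheta(a)|\le|a|^{1/2}$, it is bounded on $S$ uniformly in $\mu$. We use the Frobenius norm on its last component.

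**Lemma 4** *Under the hypotheses of Lemma 2, suppose that $\delta\le\sqrt\mu$. Then there is a constant $C_0$ such that*

$$|\nabla\varphi(x)^\top h|\le C_0\sqrt\kappa\,\delta\,\|\Theta'(x)h\|\qquad\text{for all }h\in\mathbf R^n.\tag{4.8}$$

*Moreover,*

$$0\le F(w)-\nu d\mu(1-\log\mu)-\varphi(x)\le\delta^2.\tag{4.9}$$

**Proof.** We have $|\nabla\varphi^\top h|=|\Delta x^\top Mh|\le\delta(h^\top Mh)^{1/2}$. So it suffices for (4.8) to prove

$$h^\top Mh\le C\kappa\|\Theta'(x)h\|^2.$$

We treat the three terms of $M$ in turn. First, $h^\top Gh\le b\kappa\|h\|^2$.

Second, (4.2) gives $|g_i|\le C\mu\kappa$. Since $\vartheta'(a)\ge\frac12(\mu^2+a^2)^{-1/4}$, it follows that $1/\mu\le C\kappa\,\vartheta'(g_i)^2$. This bounds $\|Jh\|^2/\mu$ as required.

Third, let $\xi_i$ now denote the eigenvalues of $X$, and let $U$ be the matrix of $\mathcal Ah$ in an orthonormal eigenbasis of $X$. By Lemma 2 (a), all entries of $E$ are at most $C$, and $\xi_i\ge c\mu/\kappa$. Hence

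$$h^\top Hh\le C\mu\|X^{-1/2}(\mathcal Ah)X^{-1/2}\|_F^2=C\mu\sum_{i,j}\frac{U_{ij}^2}{\xi_i\xi_j}\le C\kappa\sum_{i,j}\frac{U_{ij}^2}{(\sqrt{\xi_i}+\sqrt{\xi_j})^2}.$$

Differentiating $X^{1/2}X^{1/2}=X$ shows that the last sum is the squared Frobenius norm of the derivative of $X^{1/2}$ along $h$. This proves (4.8).

The middle expression in (4.9) equals

$$\frac{\nu}{2\mu}\|g+\mu y\|^2+\nu\mu\sum_i(\lambda_i-1-\log\lambda_i).$$

Now use (3.2) and $0\le\lambda-1-\log\lambda\le(1-\lambda)^2/\lambda$. □

The next lemma is the only place where definability enters the iteration bounds.

**Lemma 5** *Suppose that (H1)–(H3) and (H4⁺) hold, and let $a,t\in(0,1]$. Let $j_1<\dots<j_N$ be indices $j$ that satisfy*

$$\delta_j\le\min\{\sqrt\mu,\ t\sqrt{\kappa_j}\},\qquad t^2\kappa_j\le4.$$

*Suppose also that $F(w_{j_i})-F(w_{j_{i+1}})\ge at^2\kappa_{j_i}$ for $i<N$. Then $N\le C/(at)$.*

**Proof.** Let $\Sigma$ be the set of triples $(u,x,\kappa)\in\mathbf R\times S\times[1,4/t^2]$ such that $X(x)\succ0$ and

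$$|u-\varphi(x)|\le t^2\kappa,\qquad|\nabla\varphi(x)^\top h|\le C_0t\kappa\|\Theta'(x)h\|\quad\text{for all }h.$$

These sets form a definable family, whose parameters are $\mu$, $t$ and the member of $\mathcal F$. Put $u_i=F(w_{j_i})-\nu d\mu(1-\log\mu)$. By Lemma 4, $(u_i,x_{j_i},\kappa_{j_i})\in\Sigma$.

Let $V$ be the projection of $\Sigma$ on its first coordinate. For each $u\in V$, choose $(\hat x(u),\hat\kappa(u))$ in the fibre over $u$ such that $\hat\kappa(u)$ is at most twice the infimum of $\kappa$ on that fibre. By Proposition 1 (a), the choice can be made definably in $u$ and the parameters. In particular,

$$u_i-u_{i+1}\ge\tfrac12at^2\hat\kappa(u_i).\tag{4.10}$$

Define

$$e(u)=\frac{u-\varphi(\hat x(u))}{t^2\hat\kappa(u)},\qquad\Psi(u)=\big(\Theta(\hat x(u)),\ e(u),\ t\log\hat\kappa(u)\big).$$

Since $|e|\le1$ and $0\le t\log\hat\kappa\le t\log(4/t^2)$, the map $\Psi$ is bounded by a constant. By Proposition 1 (b), $V$ consists of at most $C$ points and open intervals, with all coordinates of $\Psi$ being $C^1$ and monotone on each interval.

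On such an interval, $\hat x$ and $\hat\kappa$ are $C^1$, and $\hat\kappa$ is monotone. Differentiating the identity $u=\varphi(\hat x)+t^2e\hat\kappa$ gives

$$1\le C_0t\hat\kappa\|(\Theta\circ\hat x)'\|+t^2\hat\kappa|e'|+t\hat\kappa|(t\log\hat\kappa)'|\le Ct\hat\kappa\|\Psi'\|_1,\tag{4.11}$$

where $\|\cdot\|_1$ is the sum of the absolute values of the coordinates.

Suppose that $u_i$ and $u_{i+1}$ lie in the same interval. We claim that

$$\|\Psi(u_i)-\Psi(u_{i+1})\|_1\ge c\,at.\tag{4.12}$$

If $\hat\kappa(u_{i+1})>2\hat\kappa(u_i)$, then the last coordinates differ by at least $t\log2$. Otherwise $\hat\kappa\le2\hat\kappa(u_i)$ on $[u_{i+1},u_i]$. Integrating (4.11) and using the monotonicity of the coordinates, we get

$$u_i-u_{i+1}\le Ct\hat\kappa(u_i)\|\Psi(u_i)-\Psi(u_{i+1})\|_1.$$

Together with (4.10), this gives (4.12).

The coordinates of $\Psi$ are monotone and bounded on the interval, so the left-hand sides of (4.12) sum to at most $C$ there. Each piece of $V$ therefore contains at most $1+C/(at)$ of the distinct numbers $u_i$. □

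### 4.3 An iteration bound without constraint qualifications

We can now prove the main estimate. Lemma 5 counts the steps with a significant value of $\delta_j$. Steps with a very small $\delta_j$ may still be needed to correct the multipliers, and we count these through the dual residual.

**Theorem 2** *Suppose that (H1)–(H3) and (H4⁺) hold. Let $\mu\in(0,1]$, and let $w_0,\dots,w_N$ be successive iterates of Algorithm 2 such that*

$$\rho(w_j;\mu)>\sigma\mu\,\kappa(w_j)\qquad\text{for } j=0,\dots,N-1.$$

*Then*

$$N\le\frac{C\,(1+\max\{F(w_0),0\})}{\mu}.$$

**Proof.** Put $B=(1+\max\{F(w_0),0\})/\mu$. By (4.1), $\sum_{j<N}\gamma_j\le C\mu B$. Let $\chi\le\chi_0$ be a small positive constant. Call an index $j<N$ *small* if

$$\delta_j\le\chi\min\{\sqrt\mu,\ \mu\sqrt{\kappa_j}\},$$

and *large* otherwise.

*Step 1: there are at most $CB$ large indices.* If $\delta_j>\chi\sqrt\mu$, then $\gamma_j\ge c\mu$ by Lemma 2. This happens at most $CB$ times.

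Every other large index satisfies $t/2<\delta_j/\sqrt{\kappa_j}\le t$ for some $t=2^{-l}\in(\chi\mu,1]$. For these indices, $t^2\kappa_j\le4\delta_j^2\le4$ and $\gamma_j\ge ct^2\kappa_j$. By Lemma 5, each $t$ accounts for at most $C/t$ indices. The sum over $t$ is at most $C/\mu$.

*Step 2: small indices lower a potential.* Let

$$U_j=\log(1+q_j/\mu).$$

Since $q_j\le C$, we have $0\le U_j\le C/\mu$. Let $j$ be small. If $\chi$ is small enough, the last inequality in (4.7) gives $q_j>\sigma\mu/2$. The second inequality then gives $q_{j+1}\le(1-\alpha_j/4)q_j$. Since $\alpha_j\ge c$ by Lemma 2, we obtain

$$U_{j+1}\le U_j-c.\tag{4.13}$$

*Step 3: the increase of the potential over a block.* A *block* is a maximal run $i+1,\dots,i+p$ of large indices that is preceded by a small index $i$. For a block, put

$$\Gamma=\sum_{j=i+1}^{i+p}\gamma_j,\qquad z=\sqrt{\min\{\Gamma,\mu\}/\kappa_i}\le1.$$

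By (4.6) and (4.7), there is a number $K=\exp(Cp+\Gamma/\mu)$ such that

$$\kappa_j/\kappa_{j'}\le K\qquad\text{whenever } i\le j\le j'\le i+p+1.$$

Also $\Gamma\le K\min\{\Gamma,\mu\}$. Hence (4.6) gives $\alpha_j\|\Delta x_j\|\le CKz$ for each $j$ in the block. Summing (4.5) over the block and dividing by $\kappa_{i+p+1}$, we find

$$q_{i+p+1}\le Kq_{i+1}+CpK^2z.$$

Consequently

$$U_{i+p+1}-U_{i+1}\le C(p+\Gamma/\mu)+\log(1+z/\mu).\tag{4.14}$$

*Step 4: summation over the blocks.* By Step 1 and the bound on $\sum_j\gamma_j$, the terms $p+\Gamma/\mu$ sum to at most $CB$. The logarithmic terms of the blocks with $z<\mu$ also sum to at most $CB$.

Let $t\in[\mu,1]$, and consider the blocks with $z\ge t$. The small index $i$ preceding such a block satisfies

$$\delta_i\le\min\{\sqrt\mu,\ t\sqrt{\kappa_i}\},\qquad t^2\kappa_i\le\min\{\Gamma,\mu\}\le1.$$

Between $i$ and the next such index, $F$ decreases by at least $\Gamma\ge t^2\kappa_i$. By Lemma 5 with $a=1$, there are at most $C/t$ of these blocks. Therefore

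$$\sum_{\text{blocks with }z\ge\mu}\log(1+z/\mu)\le\sum_{l\ge0}\frac{C}{2^l\mu}\log(1+2^{l+1})\le\frac C\mu.$$

Thus the right-hand sides of (4.14) sum to at most $CB$. From the first small index on, every index is either small or in a block. Since $0\le U_j\le C/\mu$, inequality (4.13) shows that there are at most $CB$ small indices. With Step 1, this completes the proof. □

**Remark 2** Fix $w_0\in\mathcal W$ with $g(x_0)=0$, so that $F_\mu(w_0)$ is bounded for $\mu\le1$. Under the hypotheses of Theorem 2, $O(1/\mu)$ steps produce a point with

$$\|\nabla_xL\|/\kappa\le\sigma\mu,\qquad\|XZ\|_F/\kappa\le(\sigma+\sqrt d)\mu.$$

By (4.1), this point also has $\|g\|=O(\sqrt\mu)$. When there are no equality constraints, it is a strictly feasible $O(\mu)$-approximate Fritz John point with multipliers $(1,Z)/\kappa$. The stationarity test used for the $O(\mu^{-7/4})$ bound of [10] is stricter when the multipliers are large, since it divides by the square root of their size.

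### 4.4 Iteration bounds under the MFCQ

For fixed $\mu$, the merit function bounds the multipliers, but that bound deteriorates as $\mu\to0$. The next lemma gives a bound independent of $\mu$ at every inner iterate.

**Lemma 6** *Suppose that (H1), (H3), (H4) and (H5) hold, and that $F(w_0)\le b$ and $\kappa(w_0)\le b$. Then $\kappa_j\le C$ for all iterates of Algorithm 2.*

**Proof.** By (4.1), $\langle X_j,Z_j\rangle\le C$ and $\sum_j\gamma_j\le C$. Hence (H5) gives $\kappa_j\le C(1+r_j)$.

Consider one step. By (H4) and the line search,

$$\alpha^2\|\Delta x\|^2\le\alpha\|\Delta x\|^2\le C\gamma\le C.$$

By (3.3),

$$\langle X(x),Z_+\rangle=(1-\alpha)\langle X,Z\rangle+\alpha\big(d\mu-\langle\Delta X,Z\rangle\big)\le C\kappa.$$

By (3.1), $\|\nabla_xL(x,y_+,Z_+)\|\le r+C\kappa$. We apply (2.1) at the old point $x$ to the new multipliers, and obtain $\kappa_+\le C(1+r)$.

Put $\bar r=\max\{r,1\}$. Then (4.5) gives $r_+\le(1-\alpha)\bar r+C_1\alpha\|\Delta x\|\bar r$ for a constant $C_1$. Since $C_1\|\Delta x\|\le1+C_1^2\|\Delta x\|^2/4$, it follows that

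$$\bar r_+\le(1+C\gamma)\bar r.$$

Hence $\bar r_j\le\bar r_0\exp(C\sum_i\gamma_i)\le C$, which proves the lemma. □

**Theorem 3** *Suppose that (H1), (H2), (H3), (H4) and (H5) hold.*

(a) *If $\mu\in(0,1]$, $F_\mu(w_0)\le b$ and $\kappa(w_0)\le b$, then Algorithm 2 stops after at most $C/\mu$ Newton steps.*

(b) *If $F_{\mu_0}(v_0)\le b$ and $\kappa(v_0)\le b$, then Algorithm 1 returns an $\epsilon$-KKT point after at most*

$$C\left(\frac1{\mu_0}+\frac1\epsilon\right)$$

*Newton steps in total.*

**Proof.** (a) By Lemma 6, $\kappa_j\le\bar\kappa$ for a constant $\bar\kappa$. Thus (H4⁺) holds with $b\bar\kappa$ in place of $b$. As long as the algorithm has not stopped, $\rho(w_j;\mu)>(\sigma/\bar\kappa)\mu\kappa_j$. Apply Theorem 2 with $\sigma/\bar\kappa$ in place of $\sigma$.

(b) Suppose that $v_k=(x,y,Z)$ has been computed, with $k\ge1$. Since $\rho(v_k;\mu_{k-1})\le\sigma\mu_{k-1}$, Assumption (H5) gives $\kappa(v_k)\le C$. Hence

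$$\|g(x)\|\le C\mu_{k-1},\qquad\rho(v_k;0)\le C_2\mu_{k-1},\tag{4.15}$$

with constants independent of $k$. Up to a term independent of $\mu$, the value $F_\mu(v_k)$ equals

$$\frac{(1+\nu)\|g\|^2}{2\mu}+\mu\Big(\frac\nu2\|y\|^2-(1+\nu)\log\det X-\nu\log\det Z\Big).$$

The expression in the large parentheses is at least $-C$. Therefore

$$F_{\mu_k}(v_k)\le F_{\mu_{k-1}}(v_k)+C\mu_{k-1}\le F_{\mu_{k-1}}(v_{k-1})+C\mu_{k-1}.$$

Since $\sum_k\mu_k\le1/(1-\theta)$, we get $F_{\mu_k}(v_k)\le C$ uniformly in $k$. By induction and part (a), applied with a larger $b$, the $k$-th call of Algorithm 2 ends within $C/\mu_k$ steps.

Let $l$ be the first index with $C_2\mu_l\le\epsilon$. By (4.15), Algorithm 1 stops no later than at $k=l$. Either $l=0$ or $\mu_l>\theta\epsilon/C_2$. The total number of steps is at most $\sum_{k\le l}C/\mu_k\le C/\mu_l$, which gives the claim. □

For a single problem, the result takes the following form.

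**Corollary 1** *Let the $C^2$ data be definable on every ball, for example real analytic. Run Algorithm 1 without its final stopping test. Suppose that (H4) holds, that the sequence of all primal iterates is bounded, and that the MFCQ holds at its accumulation points. Then an $\epsilon$-KKT point is reached within $O(1/\epsilon)$ Newton steps as $\epsilon\to0$, with a constant depending on the run.*

**Proof.** By Theorem 1, each call of Algorithm 2 is finite. Apply Proposition 2 to the set of accumulation points. It shows that (H5) holds, with a suitable $b$, from some outer iteration $k_0$ on. Now apply Theorem 3 (b) from $v_{k_0}$, with $b$ large enough and with $\mathcal F$ consisting of the given data. □

## 5 Lower bounds

We show that Theorems 2 and 3 have the correct order. For $0\le a\le1$, consider

$$\underset{x\in\mathbf R}{\text{minimize}}\quad ax,\qquad\text{subject to}\quad1-x^2\ge0.\tag{5.1}$$

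These problems form a definable family. Take $S=[-1,1]$ and $b\ge\max\{4,\nu\}$. Then (H1)–(H3) hold, and (H5) holds because $2|x|+1-x^2\ge1$ on $S$.

We start from $x=0$, with $Z$ equal to the initial barrier parameter. At this point $F\le b$ and $\kappa\le b$.

**Theorem 4** *Let the initial barrier parameter be at most $1/(2b)$, and let the matrices $G_j$ be chosen in any way that satisfies (H4).*

(a) *If $\epsilon\le1/3$ and $a=3\epsilon$, then Algorithm 1 takes at least $1/(6b\epsilon)$ Newton steps on (5.1).*

(b) *If $\mu\le1/(4+4\sigma)$ and $a=(3+4\sigma)\mu$, then Algorithm 2 takes at least $1/(2b(3+4\sigma)\mu)$ Newton steps to reach $\rho(w;\mu)\le\sigma\mu\kappa(w)$. The same lower bound therefore holds for its own stopping test.*

**Proof.** A Newton step has the form

$$x_+=x-h\Big(a+\frac{2\mu x}{1-x^2}\Big),\qquad h=\alpha/M\in(0,b].$$

If $|x|\le1/2$, then $0\le2h\mu/(1-x^2)\le2$, and so $|x_+|\le|x|+ba$. Hence at least $1/(2ba)$ steps are needed to leave $[-1/2,1/2]$. It remains to show that the tests fail on this interval, where $\nabla_xL=a+2xZ\ge a-Z$.

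In case (a), $\rho(w;0)\le\epsilon$ would give $Z\le4\epsilon/3$. Then $\nabla_xL\ge5\epsilon/3$, a contradiction.

In case (b), the test would give $\frac34Z\le\mu+\sigma\mu(1+Z)$. Since $\sigma\mu\le1/4$, this implies $Z\le2(1+\sigma)\mu$ and $\kappa\le2$. Then $\nabla_xL\ge(1+2\sigma)\mu>\sigma\mu\kappa$, again a contradiction. □

## 6 Concluding remarks

We have turned the subsequential convergence theorem of [19] into iteration bounds of exact order, for definable data and bounded primal iterates. Under (H4) and the MFCQ in the form (H5), the unmodified method needs $\Theta(1/\epsilon)$ Newton steps in the worst case. Under (H4⁺) and with a bounded initial merit value, the worst case for the scaled test is $\Theta(1/\mu)$, with no constraint qualification.

Two questions remain. First, our constant contains the number of monotonicity intervals in Proposition 1 (b). An explicit bound in terms of the dimensions and the degree of polynomial data would be useful. Second, the lower bound uses the fixed lower bound on $M_j$ in (H4), so it concerns this method rather than the problem class. Exact Hessians with a vanishing regularization might give a smaller exponent.

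## References

[1] Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions, SIAM Journal on Optimization **16**, 531–547 (2005).

[2] Arahata, S., Okuno, T., Takeda, A.: Complexity analysis of interior-point methods for second-order stationary points of nonlinear semidefinite optimization problems, arXiv:2103.14320.

[3] Attouch, H., Bolte, J., Redont, P., Soubeyran, A.: Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka–Łojasiewicz inequality, Mathematics of Operations Research **35**, 438–457 (2010).

[4] Carmon, Y., Duchi, J. C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I, Mathematical Programming **184**, 71–120 (2020).

[5] D'Acunto, D., Kurdyka, K.: Bounding the length of gradient trajectories, Annales Polonici Mathematici **127**, 13–50 (2021).

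[6] van den Dries, L.: Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[7] van den Dries, L., Miller, C.: Geometric categories and o-minimal structures, Duke Mathematical Journal **84**, 497–540 (1996).

[8] Forsgren, A., Gill, P. E.: Primal-dual interior methods for nonconvex nonlinear programming, SIAM Journal on Optimization **8**, 1132–1152 (1998).

[9] Hamad, F., Hinder, O.: An adaptive interior-point method with backtracking line search for convex constrained optimization, arXiv:2607.12318.

[10] Hinder, O., Ye, Y.: Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints, arXiv:1807.00404.

[11] Jansen, B., Roos, C., Terlaky, T., Vial, J.-Ph.: Primal-dual algorithms for linear programming based on the logarithmic barrier method, Journal of Optimization Theory and Applications **83**, 1–26 (1994).

[12] Josz, C.: Global convergence of the gradient method for functions definable in o-minimal structures, arXiv:2303.03534.

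[13] Kato, A., Yabe, H., Yamashita, H.: An interior point method with a primal-dual quadratic barrier penalty function for nonlinear semidefinite programming, Journal of Computational and Applied Mathematics **275**, 148–161 (2015).

[14] Kurdyka, K.: On gradients of functions definable in o-minimal structures, Annales de l'Institut Fourier **48**, 769–783 (1998).

[15] Lourenço, B. F., Fukuda, E. H., Fukushima, M.: Optimality conditions for nonlinear semidefinite programming via squared slack variables, Mathematical Programming **168**, 177–200 (2018).

[16] Monteiro, R. D. C., Zhang, Y.: A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming, Mathematical Programming **81**, 281–299 (1998).

[17] Okuno, T.: Local convergence of primal-dual interior point methods for nonlinear semidefinite optimization using the Monteiro–Tsuchiya family of search directions, arXiv:2009.03020.

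[18] Pei, Y., Lin, Y., Fu, S., Li, Z., Zhu, D.: A second-order descent interior-point algorithm for optimization with general inequality constraints, arXiv:2612.44691.

[19] Yamakawa, Y., Yamashita, N.: A differentiable merit function for the shifted perturbed KKT conditions of the nonlinear semidefinite programming, manuscript, July 22, 2013.

[20] Yamashita, H., Yabe, H.: Local and superlinear convergence of a primal-dual interior point method for nonlinear semidefinite programming, Mathematical Programming **132**, 1–30 (2012).

[21] Yamashita, H., Yabe, H., Harada, K.: A primal-dual interior point method for nonlinear semidefinite programming, Mathematical Programming **135**, 89–121 (2012).

[22] Yomdin, Y.: The geometry of critical and near-critical values of differentiable mappings, Mathematische Annalen **264**, 495–515 (1983).
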